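\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gam}{\Gamma}
\newcommand{\Lam}{\Lambda}
\newcommand{\calS}{\mathcal S}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\calP}{\mathcal P}
\newcommand{\Pn}{\mathbb P}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Minimax Rates and Honest Inference for Transported\\
Quantile Treatment Effect Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharp bounds on a transported quantile treatment effect (QTE) under hidden confounding and outcome shift invert the covariate average of an envelope with kinks. Inference for these bounds has been available when the kinks are avoided or the covariates take finitely many values. We determine what can be learned when neither holds. Suppose the conditional outcome CDF, the propensity and the covariate density ratio are fitted with $L_2$ errors $\eps_p,\eps_e,\eps_\omega$. At every fixed pair of sensitivity parameters above one, the minimax $L_q$ risk for the QTE-bound curve has exact order
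\[
n^{-1/2}+\eps_\omega(\eps_p+\eps_e)+\eps_e^{1+1/q}+\eps_p^{1+1/\max(q,3)},
\qquad 1\le q\le\infty .
\]
If the loss also averages over the sensitivity parameters, $\max(q,3)$ becomes $q$. With $\beta$-H\"older nuisances in dimension $d$, the root-$n$ rate is attainable exactly when $\beta\ge qd/2$, and hence never in the uniform norm. In each $L_q$ with $q<\infty$, however, the bound process is pathwise differentiable at every law in the model, including laws with ties. We find its local asymptotic minimax bound and attain it. We also construct an outer confidence band, simultaneous over all quantiles and sensitivity parameters, whose $L_q$ excess has the minimax order with no logarithmic factor. No margin or Donsker condition is imposed.
\end{abstract}

\section{Introduction}

Suppose treatment and outcome are recorded in one population and only covariates are recorded in the population of interest. Carrying a causal conclusion from the first to the second can fail in two ways: treatment may be confounded, and the conditional outcome law may shift. \citet{Wang} bounds these failures by an odds ratio $\Gam$ and a likelihood ratio $\Lam$. For $s=(\Gam,\Lam)$, the sharp upper bound on the target CDF of the potential outcome under treatment $a$ is
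\[
\psi^+_{a,s}(y)=E_0\,G_s\{p_a(y,X),e_a(X)\}.
\]
Here $p_a$ is the conditional outcome CDF in the source, $e_a$ is the propensity, $E_0$ averages over target covariates, and $G_s$ is the minimum of four bilinear functions. Inverting this bound and its lower counterpart gives sharp bounds $\Delta^-_s(\tau)\le\Delta^+_s(\tau)$ on the target QTE.

Our estimands are the \emph{curve} $\tau\mapsto\Delta^\pm_s(\tau)$ at a fixed $s$ and the \emph{surface} $(\tau,s)\mapsto\Delta^\pm_s(\tau)$. Their difficulty comes from the kinks of $G_s$, which every continuous conditional CDF crosses as $y$ varies. \citet{Wang} offers two routes to inference. One keeps only indices that are uniformly separated from the kinks (Assumption~5 there), so it does not cover a whole curve. The other needs a root-$n$ limit for $p_a$ uniformly in $x$ (Assumption~9), which is verified for finite covariate support. This leaves open the case of continuous covariates and flexible regression, and that paper closes by asking for a local asymptotic minimax theory. We give four results.

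The first is the exact minimax rate for the curve and the surface, given black-box first-stage fits (Theorem~\ref{thm:minimax}). The usual product conditions on first-stage errors turn out to be insufficient. Even in a randomized study with known density ratio, root-$n$ estimation of the curve in $L_1$ or $L_2$ requires outcome error $O(n^{-3/8})$. Nesting the two sensitivity layers also creates a term in the propensity error alone, which is absent with either layer by itself. The rate for the curve has an elbow at $q=3$, which comes from a packing inequality for the locations of the kinks.

The second is that smoothness does not remove the obstruction (Theorem~\ref{thm:holder}). For finite $q$, the one-step estimator is minimax over H\"older classes up to logarithms, so higher-order corrections cannot improve its exponent. The table gives necessary and sufficient conditions for root-$n$ risk, with a common first-stage error $\eps$ or a common smoothness $\beta$.
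\begin{center}
\begin{tabular}{lcccc}
\toprule
Loss & $L_1$ & $L_2$ & $L_3$ & $L_\infty$\\
\midrule
Curve, black box & $\eps\lesssim n^{-3/8}$ & $\eps\lesssim n^{-3/8}$ & $\eps\lesssim n^{-3/8}$ & $\eps\lesssim n^{-1/2}$\\
Surface, black box & $\eps\lesssim n^{-1/4}$ & $\eps\lesssim n^{-1/3}$ & $\eps\lesssim n^{-3/8}$ & $\eps\lesssim n^{-1/2}$\\
Either, H\"older & $\beta\ge d/2$ & $\beta\ge d$ & $\beta\ge 3d/2$ & never\\
\bottomrule
\end{tabular}
\end{center}

The third is a local asymptotic minimax theorem (Theorem~\ref{thm:lam}). A single value $\psi^+_{a,s}(y)$ is nonregular at some laws. The whole function, viewed in $L_q$ with $q<\infty$, is regular at all of them. When the first-stage terms in the minimax rate are negligible, the one-step estimator has an efficient Gaussian limit.

The fourth is a simultaneous outer confidence band (Theorem~\ref{thm:band}). The bounds cannot be estimated uniformly at the root-$n$ rate, but they can be covered uniformly, because choosing a wrong branch of $G_s$ always widens them. Coverage needs only the product conditions, and the excess of the band has the minimax order in every $L_q$ with $q<\infty$.

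\section{Literature review and gap}

The confounding layer is the marginal sensitivity model of \citet{Tan}. Its distributional bounds were obtained by \citet{MPR}, and mean bounds under the outcome-shift layer by \citet{Asiaee}. The nested envelope, its sharpness, the one-step estimator and the product remainder on a fixed branch are due to \citet{Wang}. We keep that estimator and change the analysis. Breakdown frontiers and their estimation through directional differentiability were developed by \citet{MP}.

A covariate average of a minimum is nonregular when ties have positive probability \citep{HP,LvdL}. Root-$n$ theory for such scalars usually limits the probability of near ties through a margin condition; see \citet{Levis}, \citet{BenMichael} and, for binary outcomes under marginal sensitivity, \citet{OMT}. The smoothing estimator of \citet{WCAS} allows exact ties. When near ties have a bounded density, it requires $L_2$ error $o(n^{-3/8})$. For the QTE-bound curve we reach the same exponent without a margin condition and prove that it is optimal. Our pointwise bound on the cost of a wrong branch is the plug-in classification argument of \citet{AT}. That this cost averages over thresholds to a squared error underlies the representation of scoring rules by \citet{Schervish}. That it has a favorable sign is the basis of the validity results of \citet{DGK} and \citet{JLS}.

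We use the black-box minimax formulation of \citet{BKW}, applied to average effects by \citet{JS}, and random-sign mixtures as in those papers. The H\"older lower bound adapts the moment-matching method of \citet{LNS} and \citet{CL}. We invert by rearrangement \citep{CFG}; differentiability of the quantile map in $L_1$ was studied by \citet{Kaji}. Efficiency in function spaces is treated by \citet{vdVW} and \citet{LC}.

To our knowledge, this literature does not give the optimal rate for a quantile-bound process with continuous covariates, its dependence on the loss, or a simultaneous band that attains it.

\section{Notation and statistical model}

\subsection{Observed data}

We observe $n_1$ independent copies of $(X,A,Y)\sim P_1$ and, independently, $n_0$ copies of $X\sim P_0$. Here $X\in[0,1]^d$, $A\in\{0,1\}$ and $Y\in[0,1]$. Write $P=(P_0,P_1)$ and $n=n_0+n_1$, and let $E_r$ and $\Pn_r$ be the population and sample means in sample $r$. The nuisance $\nu=(p,e,\omega)$ consists of
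\[
p_a(y,x)=P_1(Y\le y\mid A=a,X=x),\quad e_a(x)=P_1(A=a\mid X=x),\quad
\omega=\frac{dP_0}{dP_1^X}.
\]
The norm of $L_2(P_1^X)$ is $\|\cdot\|_2$. Fix $\eta\in(0,1/4]$ and $\kappa\in(0,1/2]$, and suppose $n_0,n_1\ge\max(2,\eta n)$.

\begin{assumption}[Overlap]\label{ass:overlap}
$\eta\le e_a\le1-\eta$ and $\eta\le\omega\le1/\eta$.
\end{assumption}

\begin{assumption}[No gaps in the outcome]\label{ass:gap}
$p_a(y',x)-p_a(y,x)\ge\kappa(y'-y)$ for all $a$, $x$ and $0\le y<y'\le1$.
\end{assumption}

Assumption~\ref{ass:gap} allows atoms. It is not a margin condition: at a given $y$, the whole population may sit on a kink or arbitrarily close to one.

\subsection{Envelopes and losses}

Define
\begin{align*}
C_{\Gam,1}(p,e)&=\{e+\Gam(1-e)\}p,& C_{\Gam,2}(p,e)&=1-\{e+(1-e)/\Gam\}(1-p),\\
T_{\Lam,1}(z)&=\Lam z,& T_{\Lam,2}(z)&=1-(1-z)/\Lam .
\end{align*}
Put $C_\Gam=\min_jC_{\Gam,j}$, $T_\Lam=\min_kT_{\Lam,k}$ and
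\[
G_s=T_\Lam\circ C_\Gam=\min_{j,k}\,T_{\Lam,k}\circ C_{\Gam,j}.
\]
The \emph{selected branch} at $(p,e)$ takes $j=1$ if and only if $p\le1/(1+\Gam)$, and $k=1$ if and only if $C_\Gam(p,e)\le1/(1+\Lam)$. It attains the minimum. The CDF bounds are
\[
\psi^+_{a,s}(y)=E_0G_s\{p_a(y,X),e_a(X)\},\qquad
\psi^-_{a,s}(y)=1-E_0G_s\{1-p_a(y,X),e_a(X)\}.
\]
For a measurable $F:[0,1]\to\mathbb R$, let $\calQ F(\tau)=\int_0^1\ind\{F(y)<\tau\}\,dy$. This map reverses order, and it is the left quantile function when $F$ is a CDF. Set
\begin{equation}\label{eq:Delta}
\Delta^-_s=\calQ\psi^+_{1,s}-\calQ\psi^-_{0,s},\qquad
\Delta^+_s=\calQ\psi^-_{1,s}-\calQ\psi^+_{0,s}.
\end{equation}
By \citet[Corollary~1]{Wang}, these are the smallest and largest target QTEs compatible with $P$ and the sensitivity level $s$. Our proofs use only the formulas.

Fix $\bar\Gam,\bar\Lam>1$. We treat two settings together:
\[
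\begin{array}{lll}
\text{curve:}&\calS=\{(\bar\Gam,\bar\Lam)\},&q_*=\max(q,3);\\
\text{surface:}&\calS=[1,\bar\Gam]\times[1,\bar\Lam],&q_*=q.
\end{array}
\]
Let $\lambda$ be the uniform probability on $[0,1]\times\calS$, and write $\|\cdot\|_{L_q}$ for the norm of $L_q(\lambda)$. For the vectors $\psi=(\psi_0^\pm,\psi_1^\pm)$ and $\Delta=(\Delta^-,\Delta^+)$ we add the norms of the components. Put $L=\bar\Gam\bar\Lam$ and $M=2L/\eta^2$. On $[0,1]^2$, every branch $H$ satisfies
\begin{equation}\label{eq:slopes}
1/L\le\partial_pH\le L,\qquad|\partial_eH|\le L,\qquad|\partial_p\partial_eH|\le L .
\end{equation}
Constants in $\lesssim$ and $\asymp$ may depend on $q,\eta,\kappa,\bar\Gam,\bar\Lam$, and on smoothness parameters or the confidence level where these appear.

\subsection{First-stage fits and the one-step estimator}

A \emph{fit} is a measurable $\wh\nu=(\wh p,\wh e,\wh\omega)$ such that $\wh p_a(\cdot,x)$ is nondecreasing with values in $[0,1]$, and $\wh e_a,\wh\omega$ obey the bounds in Assumption~\ref{ass:overlap}. Fits are treated as fixed, as they are after conditioning on a training sample. A fit has \emph{errors} $\eps=(\eps_p,\eps_e,\eps_\omega)$ at $P$ if, for both arms,
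\[
\sup_y\|\wh p_a(y,\cdot)-p_a(y,\cdot)\|_2\le\eps_p,\qquad
\|\wh e_a-e_a\|_2\le\eps_e,\qquad\|\wh\omega-\omega\|_2\le\eps_\omega .
\]
These are the norms used by \citet{Wang}. Let $\calP(\wh\nu,\eps)$ be the set of laws that satisfy these inequalities and Assumptions~\ref{ass:overlap} and~\ref{ass:gap}.

Fix an arm $a$ and an index $i=(y,s)$. Abbreviate $\wh p=\wh p_a(y,X)$ and $\wh e=\wh e_a(X)$, and likewise $p,e$. Let $\wh H$ be the branch selected at $(\wh p,\wh e)$, with partial derivatives $\wh H_p,\wh H_e,\wh H_{pe}$ at that point. The scores are
\[
f^{\wh\nu}_{0,i}=G_s(\wh p,\wh e),\qquad
f^{\wh\nu}_{1,i}=\wh\omega(X)\Big[\wh H_p\frac{\ind(A=a)}{\wh e}\{\ind(Y\le y)-\wh p\}
+\wh H_e\{\ind(A=a)-\wh e\}\Big].
\]
Both are bounded in absolute value by $M$. The one-step estimator is
$\wh\psi_a^+(i)=\Pn_0f^{\wh\nu}_{0,i}+\Pn_1f^{\wh\nu}_{1,i}$.
Replacing $\ind(Y\le y)$ and $\wh p$ by $\ind(Y>y)$ and $1-\wh p$ gives $1-\wh\psi^-_a$. This reflection only reverses the direction of monotonicity in $y$, so we write the arguments for $\psi^+$ and drop $a$. Substituting $\wh\psi$ in \eqref{eq:Delta} gives $\wh\Delta$.

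\section{Theory}

We first bound the cost of selecting a wrong branch and carry it through the inverse map. We then state the minimax rates, the efficiency theorem and the confidence band. Proofs are in the appendices.

\subsection{Branch errors: a signed expansion and a packing inequality}

The selected branch can be wrong only where the first-stage error exceeds the distance to a kink. Define
\[
D_i=|\wh p-p|+|\wh e-e|,\qquad
m_i=\min\Big\{\Big|p-\frac1{1+\Gam}\Big|,\ \frac1{\bar\Gam}\Big|C_\Gam(p,e)-\frac1{1+\Lam}\Big|\Big\}.
\]

\begin{lemma}[Signed expansion]\label{lem:expansion}
Under Assumption~\ref{ass:overlap}, a fit with errors $\eps$ satisfies
\[
E_0f^{\wh\nu}_{0,i}+E_1f^{\wh\nu}_{1,i}=\psi^+(i)+R(i)+B(i)
\]
at every $i$, where
\[
0\le R(i)\lesssim E_1[D_i\ind\{m_i\le D_i\}],\qquad
|B(i)|\le b(\eps):=M\{\eps_p\eps_e+\eps_\omega(\eps_p+\eps_e)\}.
\]
\end{lemma}

At one index, $R$ can be of first order. Along a curve it can also exceed second order on a whole interval, since the error in $\wh p(\cdot,x)$ may concentrate near the kink belonging to each $x$. The next inequality limits both effects, whatever the distribution of the kink.

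\begin{lemma}[Packing inequality]\label{lem:packing}
Let $K$ be a real random variable, and let $D(y)\ge0$ be a jointly measurable process with $ED(y)^2\le\epsilon^2$ for all $y\in[0,1]$. Their dependence is arbitrary. Then $S(y)=E[D(y)\ind\{|y-K|\le D(y)\}]$ satisfies
\[
\sup_yS(y)\le\epsilon,\qquad\int_0^1S(y)^3\,dy\le2^{11}\epsilon^4 .
\]
\end{lemma}

\begin{proposition}[Integrated branch error]\label{prop:remainder}
Under Assumptions~\ref{ass:overlap} and~\ref{ass:gap}, for $1\le q<\infty$,
\[
\|R\|_{L_q}\lesssim\eps_p^{1+1/q_*}+\eps_e^{1+1/q}.
\]
For the surface, Assumption~\ref{ass:gap} is not needed. For the curve, $q_*$ may be replaced by $q$ if also $\big\|\sup_y|\wh p-p|\big\|_2\le\eps_p$.
\end{proposition}

The remainder is small only in an integrated sense, and $\wh\psi$ need not be monotone. The following properties of $\calQ$ accommodate both facts.

\begin{lemma}[Inversion in $L_q$]\label{lem:inverse}
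Let $F,\wt F:[0,1]\to\mathbb R$ be measurable.
\begin{enumerate}
\item[(i)] $\int|\calQ\wt F-\calQ F|\,d\tau\le\int|\wt F-F|\,dy$, with equality for two CDFs.
\item[(ii)] Let $F$ be a CDF with $F(y')-F(y)\ge k(y'-y)$ for $y<y'$, where $k>0$. For convex nondecreasing $\Phi$ with $\Phi(0)=0$,
\[
\int_0^1\Phi(k|\calQ\wt F-\calQ F|)\,d\tau\le k\int_0^1\Phi(|\wt F-F|)\,dy .
\]
In particular $\|\calQ\wt F-\calQ F\|_{L_q}\le k^{1/q-1}\|\wt F-F\|_{L_q}$ for $1\le q\le\infty$.
\item[(iii)] Let $(F_s)_{s\in\calS}$ be a measurable family of CDFs on $[0,1]$ with Lebesgue densities $F_s'\ge k$. For $q<\infty$, the map $\calQ:L_q(\lambda)\to L_q(\lambda)$ is Hadamard differentiable at this family. Its derivative is $\dot\calQ h(\tau,s)=-h(y,s)/F_s'(y)$ at $y=\calQ F_s(\tau)$.
\end{enumerate}
\end{lemma}

By \eqref{eq:slopes} and Assumption~\ref{ass:gap}, part (ii) applies to each $\psi^\pm_{a,s}$ with $k=\kappa/L$.

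\subsection{Minimax rates}

The main theorem shows that no estimator improves on these bounds. Define
\[
\rho_q(\eps)=\eps_\omega(\eps_p+\eps_e)+\eps_e^{1+1/q}+\eps_p^{1+1/q_*}.
\]

\begin{theorem}[Exact rate with black-box fits]\label{thm:minimax}
For the curve and for the surface, for every $q\in[1,\infty]$ and uniformly in $n$ and $\eps\in[0,1]^3$,
\[
\sup_{\wh\nu}\ \inf_{\wt\Delta}\ \sup_{P\in\calP(\wh\nu,\eps)}
E_P\|\wt\Delta-\Delta(P)\|_{L_q}\ \asymp\ n^{-1/2}+\rho_q(\eps).
\]
The infimum is over all estimators, which may use $\wh\nu$ and $\eps$. The rate is attained by $\wh\Delta$ when $q<\infty$, and by the plug-in estimator that omits $f_1^{\wh\nu}$ when $q=\infty$. For the surface with $q=1$, the result also holds without Assumption~\ref{ass:gap}.
\end{theorem}

\begin{remark}[The cost of nesting]
Suppose $\wh p=p$ and $\wh\omega=\omega$. If $\Gam=1$ or $\Lam=1$, the branch function selected does not depend on $\wh e$. Then $R=B=0$, and $\wh\psi$ is unbiased for any propensity fit. With both layers present, the second kink moves with $e$. Theorem~\ref{thm:minimax} then gives risk of order at least $\eps_e^{1+1/q}$ for every estimator, although the outcome law is known.
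\end{remark}

For smooth functionals, knowing that the nuisances are smooth often allows rates beyond those of a one-step estimator. The next theorem limits that gain here to logarithms. Let $\mathcal H$ consist of the laws that satisfy Assumptions~\ref{ass:overlap} and~\ref{ass:gap}, have source covariate density in $[\eta,1/\eta]$, and have $p_a(y,\cdot)$, $e_a$ and $\omega$ in H\"older balls of radius $L_0\ge2$. The respective exponents are $\beta_p$, $\beta_e$ and $\beta_\omega$, with $\beta_\omega\ge\beta:=\min(\beta_p,\beta_e)>0$.

\begin{theorem}[H\"older classes]\label{thm:holder}
Put $\delta_n=n^{-\beta/(2\beta+d)}$. For the curve and for the surface, for every $q\in[1,\infty]$ and all large $n$,
\[
n^{-1/2}+\Big(\frac{\delta_n}{\log n}\Big)^{1+1/q}
\lesssim\ \inf_{\wt\Delta}\sup_{P\in\mathcal H}E_P\|\wt\Delta-\Delta(P)\|_{L_q}
\ \lesssim\ n^{-1/2}+\delta_n^{1+1/q}.
\]
Hence the minimax risk is $O(n^{-1/2})$ if and only if $\beta\ge qd/2$. The lower bound holds even when both covariate laws and the smoother of $p$ and $e$ are known.
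\end{theorem}

\subsection{Efficiency at every law}

The exponent in Proposition~\ref{prop:remainder} exceeds one for each finite $q$. This is enough for pathwise differentiability.

Let $n_r/n\to\pi_r$. For bounded $g=(g_0,g_1)$ with $E_rg_r=0$, let $P_{n,g}$ have components $(1+g_r/\sqrt n)\,dP_r$. Write $f_r^\nu$ for the vector of scores of the four components of $\psi$ at the true nuisance. Let $\mathbb Z$ be the centered Gaussian element of $L_q(\lambda)^4$ with covariance
\[
\operatorname{Cov}\{\mathbb Z(i),\mathbb Z(i')\}
=\sum_{r=0,1}\pi_r^{-1}\operatorname{Cov}_{P_r}(f^\nu_{r,i},f^\nu_{r,i'}).
\]
In this subsection $\wh\psi$ is cross-fitted. It averages the one-step estimators from a fixed number of equal folds, each using a fit trained on the other folds.

\begin{theorem}[Local asymptotic minimax theorem]\label{thm:lam}
Let $q<\infty$, and let $P$ be any law satisfying Assumptions~\ref{ass:overlap} and~\ref{ass:gap}. The following hold for the curve and for the surface.
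\begin{enumerate}
\item[(i)] $\sqrt n\{\psi(P_{n,g})-\psi(P)\}\to\sum_rE_r(f^\nu_rg_r)$ in $L_q$ for every $g$.
\item[(ii)] For all estimators $\wt\psi_n$ and all bounded, continuous, nondecreasing $\ell\ge0$,
\[
\sup_{\mathcal G\ \mathrm{finite}}\liminf_n\max_{g\in\mathcal G}
E_{P_{n,g}}\ell\big(\sqrt n\|\wt\psi_n-\psi(P_{n,g})\|_{L_q}\big)
\ge E\,\ell(\|\mathbb Z\|_{L_q}).
\]
\item[(iii)] If the fits have errors $\eps=o_P(1)$ with $\rho_q(\eps)=o_P(n^{-1/2})$, then $\sqrt n\{\wh\psi-\psi(P_{n,g})\}\rightsquigarrow\mathbb Z$ in $L_q$ under every $P_{n,g}$. Thus $\wh\psi$ attains the bound in (ii).
\item[(iv)] If the conditional outcome laws have Lebesgue densities, then (i)--(iii) hold for $\Delta$ and $\wh\Delta$. The limits are obtained by applying $\dot\calQ$ to each component and subtracting as in \eqref{eq:Delta}.
\end{enumerate}
\end{theorem}

\subsection{Simultaneous bands and sensitivity frontiers}

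Since $R\ge0$, an outer band only has to control $B$ and the sampling error. The scores jump at kinks whose locations depend on $x$, and a union bound over a fine grid would cost a logarithm. We avoid it by chaining with a width that adapts to the local size of the score increments.

Fix a fit. For $k\ge0$, divide each nondegenerate side of $[0,1]\times\calS$ into $2^k$ equal pieces, and let $i_k$ be $i$ rounded up to this grid in every coordinate. Put
\[
Z_{r,0,i}=f^{\wh\nu}_{r,i_0},\qquad
Z_{r,k,i}=f^{\wh\nu}_{r,i_k}-f^{\wh\nu}_{r,i_{k-1}}\quad(k\ge1).
\]
Let $V_{r,k}(i)$ be the unbiased sample variance of $Z_{r,k,i}$ in sample $r$. With $\bar k=\lceil\log^2n\rceil$, $t_k=\log(2^{4k+8}/\alpha)$ and a bias allowance $b\ge0$, define
\[
w(i)=\sum_{r=0,1}\sum_{k=0}^{\bar k}
\Big\{\sqrt{\frac{2V_{r,k}(i)t_k}{n_r}}+\frac{10Mt_k}{n_r-1}\Big\},\qquad
\wh U_a(i)=\wh\psi_a^+(i_{\bar k})+w(i)+b .
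\]
Evaluating this at one index uses only $\bar k+1$ grid points. The reflected construction, with $y$ rounded down, defines $1-\wh L_a$. Set
\[
\wh\Delta^{lo}=\calQ\wh U_1-\calQ\wh L_0,\qquad
\wh\Delta^{hi}=\calQ\wh L_1-\calQ\wh U_0 .
\]

\begin{theorem}[Honest band with optimal excess]\label{thm:band}
Let $\alpha\in(0,1)$, let $P$ satisfy Assumption~\ref{ass:overlap}, and let the fit have errors $\eps\in[0,1]^3$.
\begin{enumerate}
\item[(i)] If $b\ge b(\eps)$, then for every $n$, with probability at least $1-\alpha$,
\[
[\Delta^-_s(\tau),\Delta^+_s(\tau)]\subseteq[\wh\Delta^{lo}_s(\tau),\wh\Delta^{hi}_s(\tau)]
\quad\text{for all }\tau\in(0,1),\ s\in\calS .
\]
\item[(ii)] Under Assumption~\ref{ass:gap}, for every $q<\infty$,
\[
E\|(\wh\Delta^{lo},\wh\Delta^{hi})-\Delta\|_{L_q}\lesssim n^{-1/2}+\rho_q(\eps)+b .
\]
For the surface with $q=1$, Assumption~\ref{ass:gap} is not needed.
\end{enumerate}
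\end{theorem}

We have $b(\eps)\lesssim\rho_q(\eps)$, and the endpoints of any band are estimators. By Theorem~\ref{thm:minimax}, the choice $b=b(\eps)$ is therefore rate optimal for all finite $q$ at once. If the three error products are $o_P(n^{-1/2})$, the choice $b=n^{-1/2}$ gives asymptotic coverage without knowledge of $\eps$. If $e$ and $\omega$ are known, $b=0$ gives finite-sample coverage for any outcome fit.

The band also covers the regions whose boundaries are the breakdown frontiers. For a null value $\theta$, let $\mathcal N_\theta=\{(\tau,s):\Delta^-_s(\tau)\le\theta\le\Delta^+_s(\tau)\}$, and define $\wh{\mathcal N}_\theta$ from the band in the same way.

\begin{corollary}[Non-refutation regions]\label{cor:frontier}
For the surface, under Assumption~\ref{ass:overlap} and with $b=b(\eps)$, we have $\mathcal N_\theta\subseteq\wh{\mathcal N}_\theta$ for all $\theta$ with probability at least $1-\alpha$. Moreover,
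\[
E\int\lambda(\wh{\mathcal N}_\theta\,\triangle\,\mathcal N_\theta)\,d\theta
\lesssim n^{-1/2}+(\eps_p+\eps_e)(\eps_p+\eps_e+\eps_\omega).
\]
\end{corollary}

\section{Discussion}

For these bounds, the loss determines how accurate the first stage must be. The familiar rate $n^{-1/4}$ suffices for the surface in $L_1$, with arbitrary discrete or continuous outcomes. A single curve needs $n^{-3/8}$ when the conditional CDF is controlled one threshold at a time. Proposition~\ref{prop:remainder} shows how to remove that penalty: use a learner whose error is controlled in Kolmogorov distance at each covariate value. In all cases, the error from the kinks enlarges the outer band without reducing its coverage.

The results have four limitations. First, the H\"older bounds differ by a power of $\log n$, although the root-$n$ threshold is exact. Second, the lower bound in Theorem~\ref{thm:minimax} is a worst case over fits, and particular fits can be easier. Third, Corollary~\ref{cor:frontier} gives coverage for every null value but accuracy only on average over null values. We do not determine the optimal rate for one prescribed frontier. Fourth, the constants in the band are conservative, and we have not studied its numerical performance.

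\appendix

\section{Proofs for branch errors and inversion}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
We have $E_1(f^{\wh\nu}_{1,i}\mid X)=\wh\omega\,\zeta$, where
$\zeta=\wh H_p(e/\wh e)(p-\wh p)+\wh H_e(e-\wh e)$. Since $\wh H$ is affine in each argument,
\[
\wh H(p,e)=G_s(\wh p,\wh e)+\wh H_p(p-\wh p)+\wh H_e(e-\wh e)+\wh H_{pe}(p-\wh p)(e-\wh e).
\]
The expansion therefore holds with $R=E_0\{\wh H(p,e)-G_s(p,e)\}$ and
\[
B=E_0\{(\wh H_p/\wh e-\wh H_{pe})(p-\wh p)(e-\wh e)\}+E_1\{(\wh\omega-\omega)\zeta\}.
\]
Overlap, \eqref{eq:slopes} and Cauchy--Schwarz give $|B|\le b(\eps)$.

The integrand of $R$ is nonnegative because $G_s$ is the minimum of the branches. It is at most $2LD_i$, because $\wh H$ and $G_s$ are $L$-Lipschitz in the $\ell_1$ norm and agree at $(\wh p,\wh e)$. The map $C_\Gam$ is $\bar\Gam$-Lipschitz. So if $m_i>D_i$, the same branch is selected at $(p,e)$ and $(\wh p,\wh e)$, and the integrand vanishes. Finally use $\omega\le1/\eta$.
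\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
The first bound is Cauchy--Schwarz. For the second, let $\epsilon>0$ and let $\mu$ be the law of $K$. Splitting on whether $D(y)\le t$ gives
\begin{equation}\label{eq:split}
S(y)\le t\,\mu[y-t,y+t]+\epsilon^2/t\qquad(t>0).
\end{equation}
Consider the dyadic intervals $[jt,(j+1)t)$ with $j\in\mathbb Z$ and $t\in2^{\mathbb Z}$. Call such an interval $I$ \emph{heavy} if $\mu(I)\ge\epsilon^2|I|^{-2}$, and let $N_t$ count the heavy intervals of length $t$.

If $S(y)>4\epsilon^2/t$, then \eqref{eq:split} gives $\mu[y-t,y+t]>3\epsilon^2/t^2$. Hence the dyadic interval of length $t$ containing $y$, or one of its two neighbors, is heavy. The set of such $y$ has length at most $3tN_t$. Summing over the level sets $\{4\epsilon^2/t<S\le8\epsilon^2/t\}$ gives
\[
\int S^3\le\sum_{t\in2^{\mathbb Z}}(8\epsilon^2/t)^3\,3tN_t
=1536\,\epsilon^6\sum_{I\ \mathrm{heavy}}|I|^{-2}.
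\]
A heavy interval has length at least $\epsilon$, so it contains a heavy interval that is minimal under inclusion. The minimal ones are disjoint. The sum of $|I|^{-2}$ over all dyadic $I\supseteq I_0$ is $\frac43|I_0|^{-2}$. Therefore
\[
\sum_{I\ \mathrm{heavy}}|I|^{-2}\le\frac43\sum_{I_0\ \mathrm{minimal}}|I_0|^{-2}
\le\frac4{3\epsilon^2}\sum_{I_0\ \mathrm{minimal}}\mu(I_0)\le\frac4{3\epsilon^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:remainder}]
\emph{Surface.} Fix $(y,x)$. The set of $\Gam$ with $|p-1/(1+\Gam)|\le t$ has length at most $2(1+\bar\Gam)^2t$. For each $\Gam$, the set of $\Lam$ with $|C_\Gam(p,e)-1/(1+\Lam)|\le\bar\Gam t$ has length at most $2\bar\Gam(1+\bar\Lam)^2t$. Thus $\{s:m_i\le t\}$ has measure $\lesssim t$. Since $D_i$ does not depend on $s$, Minkowski's integral inequality gives, for each $y$,
\[
\|R(y,\cdot)\|_{L_q(\calS)}\lesssim E_1D_i^{1+1/q}\le(\eps_p+\eps_e)^{1+1/q}.
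\]
The last step uses $1+1/q\le2$.

\emph{Curve.} Let $K_1(x)$ be the first $y$ with $p\ge1/(1+\Gam)$, and let $K_2(x)$ be the first $y$ with $C_\Gam(p,e)\ge1/(1+\Lam)$. These two functions of $y$ increase at rates at least $\kappa$ and $\kappa/\bar\Gam$. Hence $m_i\ge c\min_j|y-K_j|$ with $c=\kappa/\bar\Gam^2$. Writing $D^p=|\wh p-p|$ and $D^e=|\wh e-e|$, we obtain
\[
D_i\ind\{m_i\le D_i\}\le\sum_{D\in\{D^p,D^e\}}\ \sum_{j=1,2}2D\,\ind\{|y-K_j|\le2D/c\}.
\]
The two bounds of Lemma~\ref{lem:packing} imply $\|S\|_{L_q}\lesssim\epsilon^{4/3}$ for $q\le3$, and $\int S^q\lesssim\epsilon^{q+1}$ for $q\ge3$. Applied to $2D^p/c$, they give the term $\eps_p^{1+1/q_*}$. The error $D^e$ does not depend on $y$, so Minkowski's inequality bounds its contribution by a multiple of $E_1(D^e)^{1+1/q}\le\eps_e^{1+1/q}$. Under the stronger condition on $\wh p$, apply this last argument to $\sup_yD^p$ as well.
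\end{proof}

In both settings the proof also shows that
\begin{equation}\label{eq:margin}
\lambda\{i:m_i\le t\}\lesssim t\qquad\text{for every $x$ and every $t>0$.}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:inverse}]
(i) The indicators $\ind\{\wt F(y)<\tau\}$ and $\ind\{F(y)<\tau\}$ differ only when $\tau$ lies between $F(y)$ and $\wt F(y)$. Apply Fubini's theorem. For two CDFs and fixed $\tau$, the difference of the indicators has one sign, which gives equality.

(ii) Put $y_\tau=\calQ F(\tau)$, and define
\[
E^+=\{y\ge y_\tau:\wt F(y)<\tau\},\qquad E^-=\{y<y_\tau:\wt F(y)\ge\tau\}.
\]
Then $\calQ\wt F(\tau)-y_\tau=|E^+|-|E^-|$. Each set lies on one side of $y_\tau$, the right derivative $\Phi'$ is nondecreasing, and $k|y-y_\tau|\le|F(y)-\tau|$. Therefore
\[
\Phi(k|E^\pm|)\le k\int_{E^\pm}\Phi'(k|y-y_\tau|)\,dy\le k\int_{E^\pm}\Phi'(|F(y)-\tau|)\,dy .
\]
For $y\in E^+\cup E^-$, the level $\tau$ lies between $F(y)$ and $\wt F(y)$. Add the two bounds and integrate over $\tau$ first. The $L_q$ bound follows from $\Phi(u)=u^q$, and the case $q=\infty$ by passing to the limit.

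(iii) The substitution $\tau=F_s(y)$ shows that $\dot\calQ$ is bounded on $L_q$ and isometric on $L_1$. Let $t\to0$ along a positive sequence, let $h_t\to h$ in $L_q$, and put $V_t=\{\calQ(F+th_t)-\calQ F\}/t$.

First take $h_t=h$ continuous. For each $s$ and almost every $\tau$, the function $F_s$ is differentiable at $y_\tau\in(0,1)$, by absolute continuity. When $|y-y_\tau|>t\|h\|_\infty/k$, the quantity $F_s(y)+th(y,s)-\tau$ has the sign of $y-y_\tau$. On the remaining interval it equals $F_s'(y_\tau)(y-y_\tau)+th(y_\tau,s)+o(t)$ uniformly. Hence $V_t\to\dot\calQ h$ almost everywhere and boundedly, and so in $L_1$.

Continuous functions are dense in $L_1$, and $\calQ$ is a contraction there by (i). So $V_t\to\dot\calQ h$ in $L_1$ for general $h_t\to h$. Finally, (ii) with $\Phi(u)=(u-ct)_+^q$ gives
\[
\int(k|V_t|-c)_+^q\,d\lambda\le k\int(|h_t|-c)_+^q\,d\lambda\qquad(c>0).
\]
Thus $|V_t|^q$ is uniformly integrable, and the convergence holds in $L_q$.
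\end{proof}

\section{Proofs for minimax rates}

We use Le Cam's lemma in the following form \citep[Lemma~1]{Yu}. Suppose the parameter values of two sets of laws are at distance at least $\delta$. If some mixture of the sample laws from the first set is within total variation $1/2$ of a mixture from the second, then every estimator has maximal risk at least $\delta/4$.

Most of the lower bounds use two families, indexed by a function $v$ of the covariates:
\[
\begin{array}{llll}
\text{outcome family:}&p_1=y+v(x)y(1-y),&p_0=y,&e_1=1/2;\\
\text{propensity family:}&p_1=y,&p_0=y,&e_1=1/2+v(x).
\end{array}
\]
Define $y_s=2/\{(1+\Gam)(1+\Lam)\}$. When $e=1/2$, this is the value of $p$ at the kink of the outer layer.

\begin{lemma}[Separation]\label{lem:sep}
There is $v_0\in(0,1/4]$, depending only on $\bar\Gam,\bar\Lam$, with the following property. Let $P,P'$ belong to the same family, with $|v|,|v'|\le v_0$ and target expectations $E_0,E_0'$.
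\begin{enumerate}
\item[(a)] $\|\Delta(P)-\Delta(P')\|_{L_1}\gtrsim|E_0v-E_0'v'|$.
\item[(b)] If $E_0v=E_0'v'=0$, then
$\|\Delta(P)-\Delta(P')\|_{L_q}\gtrsim\big|E_0|v|-E_0'|v'|\big|^{1+1/q}$ for $1\le q\le\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Restrict to $s\in\calS$ with $\Gam\ge(1+\bar\Gam)/2$ and $\Lam\ge(1+\bar\Lam)/2$. This set has probability at least $1/4$, and all constants below are uniform on it. Put $u(e)=e+\Gam(1-e)$.

(a) Let $z=E_0v$. For $y$ below a positive constant, each envelope uses one branch for all $x$. The corresponding quantile levels include a fixed interval $(0,\tau_0)$, and we take $\tau$ in it. In the outcome family, arm $0$ does not depend on the law, and $y=\calQ\psi^+_{1,s}(\tau)$ solves
\[
\Lam u(1/2)\{y+zy(1-y)\}=\tau .
\]
Hence $\partial_zy=-y(1-y)/\{1+z(1-2y)\}$. In the propensity family, $\psi^+_{1,s}(y)=\Lam u(\frac12+z)y$ and $\psi^-_{0,s}(y)=u(\frac12+z)y/(\Gam\Lam)$. Hence
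\[
\Delta_s^-(\tau)=\tau(\Lam^{-1}-\Gam\Lam)/u(\tfrac12+z).
\]
In both cases $\Delta^-_s(\tau)$ is a function of $z$ whose derivative has constant sign and size $\gtrsim\tau$. Integrate over $(\tau,s)$.

(b) Since $y_s<1/(1+\Gam)$, for small $v_0$ the inner map uses its first branch at $y=y_s$ for all $x$. Thus
\[
C_\Gam\{p_1(y_s,x),e_1(x)\}=\frac1{1+\Lam}+k_sv(x),
\]
where $k_s=u(1/2)y_s(1-y_s)$ in the outcome family and $k_s=-(\Gam-1)y_s$ in the propensity family. Also
\[
T_\Lam\Big(\frac1{1+\Lam}+h\Big)=\frac\Lam{1+\Lam}+\frac{\Lam+\Lam^{-1}}2h-\frac{\Lam-\Lam^{-1}}2|h|.
\]
As $E_0v=0$, we get
\begin{equation}\label{eq:kink}
\psi^+_{1,s}(y_s)=\frac\Lam{1+\Lam}-c_sE_0|v|,\qquad c_s=|k_s|\frac{\Lam-\Lam^{-1}}2\asymp1 .
\end{equation}
Let $\delta=\big|E_0|v|-E_0'|v'|\big|$. The values of \eqref{eq:kink} under $P$ and $P'$ are the endpoints of an interval of length $c_s\delta$, which lies in $(1/2,1)$ for small $v_0$. For $\tau$ inside it, the two arm-$1$ quantiles lie on opposite sides of $y_s$. Both CDFs are $2L$-Lipschitz, so these quantiles differ by at least $c_s\delta/(2L)$.

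It remains to show that $\calQ\psi^-_{0,s}(\tau)$ does not depend on $v$ for $\tau>1/2$. This is immediate in the outcome family. In the propensity family, consider $y$ such that $\psi^-_{0,s}(y)\ge1/2$ when $v=0$. Then $T_\Lam\{C_\Gam(1-y,1/2)\}\le1/2$, whereas $T_\Lam$ equals $\Lam/(1+\Lam)>1/2$ at its kink. So for small $v_0$, the outer map uses its first branch for all $x$. The inner map is affine in $e$ for fixed $p$, because its branch does not depend on $e$. Since $E_0v=0$, the value $\psi^-_{0,s}(y)$ is unchanged at all these $y$. Hence so are its quantiles above $1/2$.

The two functions $\Delta^-$ therefore differ by $\gtrsim\delta$ on a set of measure $\gtrsim\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.} Let $q<\infty$. The scores are bounded, so Hoeffding's inequality gives $E|(\Pn_r-E_r)f^{\wh\nu}_{r,i}|^q\lesssim n^{-q/2}$ at each $i$. Integrate over $i$ and apply Jensen's inequality, Lemma~\ref{lem:expansion} and Proposition~\ref{prop:remainder}. Since $\eps_p\eps_e\le\eps_p^2+\eps_e^2\le\rho_q(\eps)$, this gives
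\begin{equation}\label{eq:cdfrisk}
E\|\wh\psi-\psi\|_{L_q}\lesssim n^{-1/2}+\rho_q(\eps).
\end{equation}
For $q=\infty$, the plug-in estimator has bias $\lesssim\eps_p+\eps_e$ by \eqref{eq:slopes}. The functions $f^{\wh\nu}_{0,i}$ are bounded, monotone in $y$ and uniformly Lipschitz in $s$. Their $L_2(P_0)$ bracketing number at scale $t$ is therefore $\lesssim t^{-4}$. The bracketing maximal inequality \citep[Theorem~2.14.2]{vdVW} bounds the expected uniform sampling error by a multiple of $n^{-1/2}$. In either case, Lemma~\ref{lem:inverse}(ii) transfers the bound to $\Delta$. For the surface with $q=1$ use part (i), which does not need Assumption~\ref{ass:gap}.

\emph{Lower bound.} It suffices to obtain each term separately, and we may choose a different fit for each. The problem is invariant under Borel isomorphisms of the covariate space, so take $X=(X_1,X_2)\in[0,1]^2$. Covariates are uniform unless stated otherwise.

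Divide the range of $X_2$ into $N=2n^2$ equal cells, and draw an independent random sign for each. Let $\xi(x)$ equal that sign on the left half of the cell and its negative on the right half. In Steps 1--3, the law of each observation is affine in $\xi$, and the cell labels are independent and uniform for every $\xi$. When the $n$ labels are distinct, averaging over the signs gives exactly the conditional sample law with $\xi$ replaced by zero. The mixture is thus within total variation $n^2/N=1/2$ of that unperturbed law.

\emph{Step 1: the terms $\eps_p^{1+1/q}$ and $\eps_e^{1+1/q}$.} Take the fit $\wh p_a=y$, $\wh e_a=1/2$, $\wh\omega=1$. Use the outcome family with $v=v_0\eps_p\xi$, or the propensity family with $v=v_0\eps_e\xi$. These laws and the law with $v=0$ lie in $\calP(\wh\nu,\eps)$. Apply Lemma~\ref{lem:sep}(b) and Le Cam's lemma.

\emph{Step 2: the term $\eps_\omega(\eps_p+\eps_e)$.} Keep the source laws of Step 1, and give the target covariates the density $1+\eps_\omega\xi/2$. Then $E_0v$ is $v_0\eps_p\eps_\omega/2$ or $v_0\eps_e\eps_\omega/2$. Apply Lemma~\ref{lem:sep}(a), noting that $\|\cdot\|_{L_q}\ge\|\cdot\|_{L_1}$.

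\emph{Step 3: the term $\eps_p^{4/3}$ for the curve.} Change the arm-$1$ fit of Step 1 to $\wh p_1(y,x)=y+x_1y(1-y)/4$. For $0<t\le y_s/2$, put
\[
p_1=\wh p_1+\xi\,\gamma(\wh p_1),\qquad\gamma(z)=\tfrac14(t-|z-y_s|)_+ ,
\]
and let the other nuisances equal their fits. The maps $z\mapsto z\pm\gamma(z)$ and $y\mapsto\wh p_1(y,x)$ fix $0$ and $1$ and have slopes in $[3/4,5/4]$. So $p_1$ is a CDF with density at least $9/16$.

For fixed $y$, the variable $\wh p_1(y,X)$ is uniform on $[y,y+y(1-y)/4]$. Since $y_s<1/2$, this interval meets $[y_s-t,y_s+t]$ only if $2y_s/5\le y\le3/4$, and its length is then at least $y_s/40$. Hence $\sup_y\|p_1-\wh p_1\|_2^2\lesssim t^3$. The laws lie in $\calP(\wh\nu,\eps)$ when $t=c\,\eps_p^{2/3}$ for a small constant $c$.

The function $G=G_s(\cdot,1/2)$ is concave, and its slope drops at $y_s$ by $\sigma=(1+\Gam)(\Lam-\Lam^{-1})/2>0$. Since $G(z)+\sigma(z-y_s)_+$ is still concave,
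\[
G(z)-\tfrac12\big[G\{z+\gamma(z)\}+G\{z-\gamma(z)\}\big]
\ge\tfrac\sigma2\{\gamma(z)-|z-y_s|\}_+ .
\]
The right side is at least $\sigma t/16$ when $|z-y_s|\le t/10$. For each $x$, the value $z=\wh p_1(y,x)$ satisfies this condition on an interval of $y$ of length at least $4t/25$. Given $X_1$, the variable $\xi(X)$ takes each sign with probability $1/2$. The perturbation therefore lowers $\int\psi^+_{1,s}(y)\,dy$ by at least $\sigma t^2/100$. Arm $0$ is unchanged. By the equality in Lemma~\ref{lem:inverse}(i), $\Delta^-$ moves by $\gtrsim t^2\asymp\eps_p^{4/3}$ in $L_1$, and Le Cam's lemma applies.

\emph{Step 4: the term $n^{-1/2}$.} Use the outcome family with $v=v_0\operatorname{sign}(x_1-1/2)$. Give both populations the covariate density $1+z\operatorname{sign}(x_1-1/2)$, with $z=0$ or $z=1/(2\sqrt n)$. The two laws have the same nuisance, which we take as the fit. The Kullback--Leibler divergence between the samples is at most $nz^2=1/4$, so their total variation distance is below $1/2$. Since $E_0v=v_0z$, Lemma~\ref{lem:sep}(a) finishes the proof.
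\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
\emph{Upper bound.} Use half of each sample for fitting. Partition $[0,1]^d$ into cubes of side $h\asymp n^{-1/(2\beta+d)}$. In each cube, regress $\ind(Y\le y)$ on polynomials of degree less than $\beta$, using the observations in arm $a$. The design density is bounded above and below. By Bernstein's inequality, outside an event of probability $\lesssim h^{-d}\exp(-cnh^d)$, every cube contains $\asymp nh^d$ such observations and its rescaled Gram matrix has eigenvalues bounded away from zero.

On the good event, the fit is $\sum_jW_j(x)\ind(Y_j\le y)$. The weights reproduce polynomials and satisfy $\sum|W_j|\lesssim1$ and $\sum W_j^2\lesssim1/(nh^d)$. The conditional bias is $\lesssim h^\beta$ uniformly in $(y,x)$. Symmetrization, followed by Doob's inequality after ordering the $Y_j$, gives, conditionally on the design,
\[
E\sup_y\Big|\sum_jW_j(x)\{\ind(Y_j\le y)-p_a(y,X_j)\}\Big|^2\le16\sum_jW_j(x)^2 .
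\]
Clipping to $[0,1]$ and taking the running maximum in $y$ do not increase the uniform distance to $p_a(\cdot,x)$. On the bad event use any fit. We obtain $E\big\|\sup_y|\wh p_a-p_a|\big\|_2^2\lesssim\delta_n^2$.

The same regression, suitably clipped, estimates $e_a$ at this rate. It also estimates $\omega/(1+\omega)$, which is the regression of the target label on $X$ when each training point is drawn from either sample by a fair coin. This gives $E\|\wh\omega-\omega\|_2^2\lesssim\delta_n^2$. Condition on the fits and repeat the upper bound of Theorem~\ref{thm:minimax} on the remaining data, with $q_*=q$ as Proposition~\ref{prop:remainder} permits. Jensen's inequality and Cauchy--Schwarz give risk $\lesssim n^{-1/2}+\delta_n^{1+1/q}+\delta_n^2$.

\emph{Lower bound.} Take uniform covariates in both populations. Use the outcome family if $\beta_p\le\beta_e$, and the propensity family otherwise. Relative to $v=0$, a source observation has density $1+v(X)\chi$, where $\chi=A(1-2Y)$ or $\chi=2(2A-1)$. In both cases $|\chi|\le2$, and $\chi$ has conditional mean zero given $X$ when $v=0$. The constant functions $v=0$ and $v=c/\sqrt n$ give the term $n^{-1/2}$ by Lemma~\ref{lem:sep}(a).

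Let $J=2\lceil2\log n\rceil$. By \citet[Lemma~1]{CL}, there are two probability laws on $[-1,1]$ whose first $J$ moments agree and whose first absolute moments differ by twice the best uniform error in approximating $|t|$ by polynomials of degree $J$. By Bernstein's approximation theorem, that error is $\asymp1/J$.

Fix a nonzero smooth $\varphi$ supported in $(0,1)^d$, with $|\varphi|\le1$ and $\int\varphi=0$. Put $h^{-1}=\lceil(n/\log n)^{1/(2\beta+d)}\rceil$ and $N=h^{-d}$. Let $x_1,\dots,x_N$ be the lower corners of the cubes of side $h$, and set
\[
v(x)=a_n\sum_{j=1}^N\xi_j\,\varphi\{(x-x_j)/h\},\qquad a_n=c_1h^\beta .
\]
For a small constant $c_1\le1/3$ and all $\xi_j\in[-1,1]$, the law lies in $\mathcal H$ and $|v|\le v_0$. Define two priors by drawing the $\xi_j$ independently from one or the other of the moment-matched laws.

Condition on the cube labels of the source observations, whose law does not depend on $v$. Let $N_j$ be the count in cube $j$. Both mixtures factor over cubes. In cube $j$, the likelihood ratio is $\sum_k(a_n\xi_j)^k\Sigma_k$, where $\Sigma_k$ is the $k$th elementary symmetric polynomial in the variables $\varphi\{(X_l-x_j)/h\}\chi_l$. When $v=0$, these variables are independent, centered and bounded by $2$. So the $\Sigma_k$ are orthogonal, with $E\Sigma_k^2\le4^k\binom{N_j}k$.

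The terms with $k\le J$ cancel between the two mixtures, and the higher moments differ by at most $2$. Apply Cauchy--Schwarz in each cube and sum over cubes. Then use Jensen's inequality and $E\binom{N_j}k\le(n/N)^k/k!$. The total variation distance between the mixtures is at most
\[
N\Big\{\sum_{k>J}\frac{(4a_n^2n/N)^k}{k!}\Big\}^{1/2}.
\]
Here $4a_n^2n/N\le4c_1^2\log n\le J/9$, so the $k$th summand is at most $\exp(-k)$. The distance is therefore at most $N\exp(-J/2)\le N/n^2\to0$.

We have $E_0v=0$ and $E_0|v|=a_n(\int|\varphi|)N^{-1}\sum_j|\xi_j|$. Since $J^2/N\to0$, Chebyshev's inequality gives one event under each prior, of probability tending to one, such that the values of $E_0|v|$ on the two events are separated by $\gtrsim a_n/J\gtrsim\delta_n/\log n$. Conditioning the priors on these events changes the total variation distance by $o(1)$. Lemma~\ref{lem:sep}(b) and Le Cam's lemma give the lower bound.

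Finally, $(1+1/q)\beta/(2\beta+d)\ge1/2$ if and only if $\beta\ge qd/2$.
\end{proof}

\section{Proofs for efficiency and simultaneous inference}

\begin{proof}[Proof of Theorem~\ref{thm:lam}]
Put $q'=\max(q,2)$. The scores are bounded random elements of the separable type-$2$ space $L_{q'}(\lambda)^4$, so they satisfy the central limit theorem there \citep[Theorem~10.5]{LT}. Hence $\mathbb Z$ exists, and
\begin{equation}\label{eq:clt}
\sqrt n\sum_r(\Pn_r-E_r)f^\nu_r\rightsquigarrow\mathbb Z\quad\text{in }L_q .
\end{equation}

(i) For large $n$, the law $P_{n,g}$ satisfies both assumptions with $\eta/2$ and $\kappa/2$. Its nuisance differs from $\nu$ by $O(n^{-1/2})$ uniformly. Apply Lemma~\ref{lem:expansion} and Proposition~\ref{prop:remainder} with $P_{n,g}$ as the law and $\nu$ as the fit. Both remainders are $o(n^{-1/2})$ in $L_q$, because $q_*<\infty$. Thus
\[
\psi(P_{n,g})=\sum_rE_r\{f_r^\nu(1+g_r/\sqrt n)\}+o(n^{-1/2}).
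\]
Since $\sum_rE_rf_r^\nu=\psi(P)$, the claim follows.

(ii) The experiments $P_{n,g}$ are locally asymptotically normal with inner product $\sum_r\pi_rE_r(g_rg_r')$. The derivative in (i) is a continuous linear map of $g$. For a continuous linear functional $\phi$ on $L_q(\lambda)^4$, its composition with this derivative is represented by the pair $\pi_r^{-1}\{\phi(f_r^\nu)-E_r\phi(f_r^\nu)\}$, $r=0,1$. The squared norm of this pair is $\operatorname{Var}\phi(\mathbb Z)$. These facts and the tightness of $\mathbb Z$ are the hypotheses of the Banach-space minimax theorem of \citet[Theorem~3.11.5]{vdVW}. Its conclusion, for the subconvex loss $\ell(\|\cdot\|_{L_q})$, is the stated inequality.

(iii) Condition on the training data for one fold. The selected branches at $\wh\nu$ and $\nu$ agree when $m_i>D_i$, so
\[
|f^{\wh\nu}_{r,i}-f^\nu_{r,i}|\lesssim D_i+|\wh\omega-\omega|+\ind\{m_i\le D_i\}.
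\]
By \eqref{eq:margin} and Markov's inequality, $\int P_1(m_i\le D_i)\,d\lambda\lesssim t+(\eps_p+\eps_e)^2/t^2$ for every $t>0$. Overlap then gives $\int E_r|f^{\wh\nu}_{r,i}-f^\nu_{r,i}|\,d\lambda=o_P(1)$. By the Marcinkiewicz--Zygmund inequality and boundedness of the scores, the fold average satisfies
\[
E\big\|\sqrt n(\Pn_r-E_r)(f^{\wh\nu}_r-f^\nu_r)\big\|_{L_{q'}}^{q'}
\lesssim\int E_r|f^{\wh\nu}_{r,i}-f^\nu_{r,i}|^{q'}d\lambda=o_P(1).
\]
The drift $R+B$ is $o_P(n^{-1/2})$ in $L_q$ by the rate condition. Averaging over folds shows that $\sqrt n\{\wh\psi-\psi(P)\}$ equals the left side of \eqref{eq:clt} plus $o_P(1)$. By Le Cam's third lemma, its limit under $P_{n,g}$ is $\mathbb Z+\sum_rE_r(f_r^\nu g_r)$. Centering at $\psi(P_{n,g})$ removes the shift, by (i).

(iv) By \eqref{eq:slopes}, the increments of $\psi^\pm_{a,s}$ lie between $1/L$ and $L$ times those of $E_0p_a(\cdot,X)$. So $\psi^\pm_{a,s}$ has a density bounded below by $\kappa/L$, and Lemma~\ref{lem:inverse}(iii) applies. The chain rule gives (i) for $\Delta$, and the delta method gives (iii). The proof of (ii) is unchanged after composing $\phi$ with the derivative.
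\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
(i) We use the empirical Bernstein inequality of \citet[Theorem~4]{MaurerPontil}. For $m\ge2$ independent copies of a variable with values in an interval of length $c$ and with sample variance $V$, the mean exceeds the sample mean by more than
\[
\sqrt{2Vt/m}+7ct/\{3(m-1)\}
\]
with probability at most $2\exp(-t)$. Apply it to $Z_{r,k,i}$ with $c=4M$ and $t=t_k$. The grids are nested, so $Z_{r,k,i}$ is determined by $i_k$, which takes at most $2^{3k+3}$ values. There are two samples, two arms and two signs. The total failure probability is at most
\[
\sum_{k\ge0}8\cdot2^{3k+3}\cdot\alpha\,2^{-4k-7}=\alpha .
\]
On the complementary event, sum over $r$ and $k\le\bar k$. The increments telescope, and Lemma~\ref{lem:expansion} gives, for all $i$,
\[
\wh\psi^+(i_{\bar k})+w(i)\ge\psi^+(i_{\bar k})+R(i_{\bar k})+B(i_{\bar k})\ge\psi^+(i_{\bar k})-b .
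\]
The function $\psi^+$ is nondecreasing in $y$, $\Gam$ and $\Lam$. Hence $\wh U_a\ge\psi_a^+$ everywhere, and by reflection $\wh L_a\le\psi_a^-$. Coverage follows because $\calQ$ reverses order.

(ii) Fix an observation. The indicators $\ind\{\wh p\le1/(1+\Gam)\}$ and $\ind\{C_\Gam(\wh p,\wh e)\le1/(1+\Lam)\}$ are monotone in each of $y$, $\Gam$ and $\Lam$. On each branch, the score is a polynomial in the bounded monotone functions $\wh p$ and $\ind(Y\le y)$, with coefficients that are bounded and Lipschitz in $s$. So $i\mapsto f^{\wh\nu}_{r,i}$ has total variation $\lesssim1$ along every coordinate line.

Rounding the argument of a function on $[0,1]$ with total variation $V$ to a grid of mesh $2^{-k}$ changes it by at most $V2^{-k}$ in $L_1$. Rounding one coordinate at a time therefore gives, for every observation,
\begin{equation}\label{eq:bv}
\int|f^{\wh\nu}_{r,i_k}-f^{\wh\nu}_{r,i}|\,d\lambda(i)\lesssim2^{-k}.
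\end{equation}
Since $V_{r,k}(i)\le2\Pn_rZ_{r,k,i}^2\le4M\Pn_r|Z_{r,k,i}|$, we have $\int V_{r,k}\,d\lambda\lesssim2^{-k}$. The variances are bounded, so $\|V_{r,k}^{1/2}\|_{L_q}\lesssim2^{-k/\max(q,2)}$. It follows that, for every sample,
\[
\|w\|_{L_q}\lesssim n^{-1/2}\sum_{k\ge0}\sqrt{k+1}\,2^{-k/\max(q,2)}+\bar k^2/n\lesssim n^{-1/2}.
\]
By \eqref{eq:bv} and boundedness, replacing $\wh\psi^+(i)$ by $\wh\psi^+(i_{\bar k})$ costs $\lesssim2^{-\bar k/q}\lesssim n^{-1/2}$ in $L_q$. Thus $\|\wh U_a-\wh\psi_a^+\|_{L_q}\lesssim n^{-1/2}+b$, and likewise for $\wh L_a$. Combine this with \eqref{eq:cdfrisk} and Lemma~\ref{lem:inverse}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:frontier}]
Coverage is Theorem~\ref{thm:band}(i). For fixed $(\tau,s)$, the set of $\theta$ on which the two regions disagree has length at most $|\wh\Delta^{lo}-\Delta^-|+|\wh\Delta^{hi}-\Delta^+|$. Integrate and apply Theorem~\ref{thm:band}(ii) with $q=1$.
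\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Asiaee et~al.(2026)]{Asiaee}
Asiaee, A., Pal, S., Beck, C. and Huling, J.~D. (2026). Sharp bounds for treatment effect generalization under outcome distribution shift. arXiv:2602.09595.

\bibitem[Audibert and Tsybakov(2007)]{AT}
Audibert, J.-Y. and Tsybakov, A.~B. (2007). Fast learning rates for plug-in classifiers. \emph{Ann. Statist.} 35, 608--633.

\bibitem[Balakrishnan et~al.(2023)]{BKW}
Balakrishnan, S., Kennedy, E.~H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

\bibitem[Ben-Michael(2025)]{BenMichael}
Ben-Michael, E. (2025). Partial identification via conditional linear programs: estimation and policy learning. arXiv:2506.12215.

\bibitem[Cai and Low(2011)]{CL}
Cai, T.~T. and Low, M.~G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.

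\bibitem[Chernozhukov et~al.(2010)]{CFG}
Chernozhukov, V., Fern\'andez-Val, I. and Galichon, A. (2010). Quantile and probability curves without crossing. \emph{Econometrica} 78, 1093--1125.

\bibitem[Dorn et~al.(2025)]{DGK}
Dorn, J., Guo, K. and Kallus, N. (2025). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. \emph{J. Amer. Statist. Assoc.} 120.

\bibitem[Hirano and Porter(2012)]{HP}
Hirano, K. and Porter, J.~R. (2012). Impossibility results for nondifferentiable functionals. \emph{Econometrica} 80, 1769--1790.

\bibitem[Ji et~al.(2023)]{JLS}
Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

\bibitem[Jin and Syrgkanis(2024)]{JS}
Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

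\bibitem[Kaji(2019)]{Kaji}
Kaji, T. (2019). Asymptotic theory of $L$-statistics and integrable empirical processes. Preprint.

\bibitem[Ledoux and Talagrand(1991)]{LT}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Lepski et~al.(1999)]{LNS}
Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

\bibitem[Levis et~al.(2023)]{Levis}
Levis, A.~W., Bonvini, M., Zeng, Z., Keele, L. and Kennedy, E.~H. (2023). Covariate-assisted bounds on causal effects with instrumental variables. Preprint.

\bibitem[Luedtke and Chung(2024)]{LC}
Luedtke, A. and Chung, I. (2024). One-step estimation of differentiable Hilbert-valued parameters. \emph{Ann. Statist.} 52.

\bibitem[Luedtke and van~der Laan(2016)]{LvdL}
Luedtke, A. and van~der Laan, M.~J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.} 44, 713--742.

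\bibitem[Masten and Poirier(2020)]{MP}
Masten, M.~A. and Poirier, A. (2020). Inference on breakdown frontiers. \emph{Quant. Econ.} 11, 41--111.

\bibitem[Masten et~al.(2025)]{MPR}
Masten, M.~A., Poirier, A. and Ren, M. (2025). A general approach to relaxing unconfoundedness. Preprint.

\bibitem[Maurer and Pontil(2009)]{MaurerPontil}
Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. \emph{Proceedings of COLT}.

\bibitem[Olivas-Martinez and Tchetgen~Tchetgen(2026)]{OMT}
Olivas-Martinez, A. and Tchetgen~Tchetgen, E. (2026). Sharp instrumental variable bounds under the marginal sensitivity model. arXiv:2610.22513.

\bibitem[Schervish(1989)]{Schervish}
Schervish, M.~J. (1989). A general method for comparing probability assessors. \emph{Ann. Statist.} 17, 1856--1879.

\bibitem[Tan(2006)]{Tan}
Tan, Z. (2006). A distributional approach for causal inference using propensity scores. \emph{J. Amer. Statist. Assoc.} 101, 1619--1637.

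\bibitem[van~der Vaart and Wellner(1996)]{vdVW}
van~der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Wang(2026)]{Wang}
Wang, P. (2026). Nested sensitivity envelopes for transported quantile treatment effects. arXiv:2605.09264.

\bibitem[Whitehouse et~al.(2026)]{WCAS}
Whitehouse, J., Chen, Q., Austern, M. and Syrgkanis, V. (2026). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.

\bibitem[Yu(1997)]{Yu}
Yu, B. (1997). Assouad, Fano, and Le Cam. In \emph{Festschrift for Lucien Le Cam}, 423--435. Springer.

\end{thebibliography}
\end{document}
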